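# CONSISTENCY OF MULTIVARIATE MAXIMUM LIKELIHOOD RECURSION UNDER CANONICAL LOCATION MODELS: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wu's nonadaptive maximum likelihood recursion seeks the root of a regression function by repeatedly fitting an exponential family location model, which may be false. For a scalar stimulus and a binary response, Sellke proved that it is consistent nonetheless. We determine which models with everywhere finite cumulant function have this property in dimension $d\ge2$. The recursion is consistent for all regression functions satisfying the usual inner product condition, with a linear growth bound on a moment of order above two, if and only if the model's centered cumulant function is a function of an elliptical radius whose ratio to the squared radius is nondecreasing.

Every model with finitely many outcomes violates this condition. Started from initial data or a normal prior, its recursion can fail with probability arbitrarily close to one on responses having the model's own outcomes. However, multinomial logit recursion with an exchangeable normal prior is consistent for random utility responses, provided that the root is unique, the utilities have finite $d$th moments, and their differences have bounded densities.

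## 1. Introduction and Summary

An experiment run at the stimulus $x\in\mathbb R^d$ yields a response $Y\in\mathbb R^d$ with distribution $F(\cdot|x)$ and mean $M(x)$. We want to choose stimuli $x_1,x_2,\dots$, each in the light of the earlier responses, which converge to the solution of

$$M(x)=p \tag{1.1}$$

for a given vector $p$. The standard assumptions, which go back to Blum (1954), are

$$M(\theta)=p\quad\text{for some }\theta\in\mathbb R^d, \tag{1.2}$$

$$\inf_{\delta\le|x-\theta|\le1/\delta}\langle M(x)-p,\;x-\theta\rangle>0\quad\text{for all }0<\delta<1. \tag{1.3}$$

To these we add the growth condition

$$E(|Y|^q\mid x)\le C(1+|x|)^q\quad\text{for some }q>2\text{ and }C<\infty. \tag{1.4}$$

Under (1.2)–(1.4), the Robbins-Monro (RM) rule

$$x_{n+1}=x_n-(n+1)^{-1}\Sigma^{-1}(Y_n-p) \tag{1.5}$$

converges almost surely to $\theta$ for every symmetric positive definite $\Sigma$.

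Wu (1985, 1986) proposed maximum likelihood (ML) recursion as an alternative to RM. One fits a parametric model suited to the type of response, and takes the next observation at the fitted root. In the nonadaptive canonical version, the model says that $Y$, given $x$, has density

$$\exp\{\langle x-t,y\rangle-b(x-t)\} \tag{1.6}$$

with respect to a probability measure $\nu$ having mean $p$ and nonsingular covariance matrix $\Sigma$. The unknown parameter $t$ is the root according to the model. We assume that the cumulant function $b$ is finite everywhere. A normal $\nu$ gives RM. Other choices give logit, multinomial logit and Poisson recursions.

Since the model is only a working model, the basic question is whether the recursion finds $\theta$ when the model is false. For $d=1$, Sellke (1986) showed that it does in quantal response problems, assuming only (1.2) and (1.3). His theorem covers a large class of *score function rules*, and he also treated the Poisson recursion. Ying and Wu (1997) obtained asymptotic normality and results for other univariate models, and Chang and Ying (2009) studied related designs for adaptive testing. Sellke's argument depends on the ordering of the line, and we know of no earlier answer to the question for $d\ge2$.

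Put $\phi(u)=b(-u)+\langle p,u\rangle$. Our main result is that, for $d\ge2$, the recursion is consistent for all $F$ satisfying (1.2)–(1.4) **if and only if**

$$\phi(u)=\Phi\big(\langle u,\Sigma u\rangle^{1/2}\big),\quad\text{where }\Phi(r)/r^2\text{ is nondecreasing on }(0,\infty). \tag{1.7}$$

Condition (1.7) holds for the normal model. It also holds when $\nu$ is the law of $p+V^{1/2}Z$, where $Z$ is centered normal and $V\ge0$ is independent of $Z$ with mean one and all exponential moments. (The function $\log Ee^{sV}$ is convex and vanishes at $s=0$.) It fails for independent Poisson components, since $\phi$ is then not even. It fails whenever $\nu$ has bounded support, since $\phi$ then grows only linearly. Thus the quantal response models, for which ML recursion was invented, all lose their robustness in two or more dimensions.

Several related methods have been studied in optimization. The recursion is a "follow the regularized leader" algorithm with regularizers centered at the past iterates (McMahan (2017)), and the telescoping of minima in Section 3 is the standard device of that subject. Mairal (2013) and Razaviyayn, Sanjabi and Luo (2016) prove convergence of similar schemes when the accumulated terms majorize an objective function. Under (1.3) there need be no objective function. Mertikopoulos and Zhou (2019) prove convergence of dual averaging under a condition like (1.3). Their regularizer is fixed, and no symmetry is required of it. Cycles in learning under a false model are known in economics, for other models; see Nyarko (1991) and Esponda, Pouzo and Yamamoto (2021).

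Section 2 defines a class of multivariate score function rules which contains the recursions (1.6). Section 3 proves that (1.7) is sufficient for consistency in this class, and Section 4 proves that it is necessary. The responses in Section 4 need not lie in the support of $\nu$, so Section 5 constructs counterexamples with genuine quantal responses. Section 6 shows that the multinomial logit recursion is consistent for a broad class of random utility models, which are the multivariate counterparts of tolerance distributions. Adaptive rules, which also estimate a slope, are not considered.

## 2. Multivariate Score Function Rules

Let $\phi$ and $L_0$ be infinitely differentiable functions on $\mathbb R^d$ whose Hessians are positive definite everywhere. Assume that $\phi(0)=0$, that $\nabla\phi(0)=0$, and that $L_0(t)\to\infty$ as $|t|\to\infty$. Write $g=\nabla\phi$ and $\Sigma=\nabla^2\phi(0)$. Define

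$$L_n(t)=L_0(t)+\sum_{i=1}^n\{\langle Y_i-p,\;t-x_i\rangle+\phi(t-x_i)\}. \tag{2.1}$$

The *score function rule* $(\phi,L_0)$ takes $x_{n+1}$ to be the minimizer of $L_n$, for $n\ge0$. Equivalently, $x_{n+1}$ solves

$$\nabla L_0(t)+\sum_{i=1}^n\{Y_i-p+g(t-x_i)\}=0. \tag{2.2}$$

The minimizer is unique, and it will be seen to exist in each of our theorems. We let $\mathfrak F_n$ be the $\sigma$-algebra generated by $Y_1,\dots,Y_n$. Given $\mathfrak F_{n-1}$, the response $Y_n$ has distribution $F(\cdot|x_n)$.

Equation (2.2) is the vector form of Sellke's rule with $f(t,y)=y-p+g(t)$. When $\phi$ comes from (1.6), the sum in (2.1) is the negative log likelihood. The function $L_0$ may be the negative logarithm of a prior density, or the negative log likelihood of initial data for which the MLE exists. The choice $\phi(u)=\langle u,\Sigma u\rangle/2$, $L_0(t)=\phi(t-x_1)$ gives (1.5).

Write $w_n=x_{n+1}-x_n$ and $\ell_n=\min L_n$. From (2.1),

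$$L_n(x_n)=\ell_{n-1},\qquad\nabla L_n(x_n)=Y_n-p.$$

Convexity therefore gives

$$0\le\ell_{n-1}-\ell_n\le|Y_n-p|\,|w_n|. \tag{2.3}$$

Also,

$$w_n=-\bar J_n^{-1}(Y_n-p),\qquad\text{where }\bar J_n=\int_0^1\nabla^2L_n(x_n+sw_n)\,ds. \tag{2.4}$$

We write $J_n=\nabla^2L_n(x_n)$, which is $\mathfrak F_{n-1}$-measurable. Finally, by considering the outward derivative of $L_n$ on spheres about $x_n$, one obtains the following.

(2.5) If $\nabla^2L_n\ge\lambda I$ on the ball of radius $\rho$ about $x_n$, and $|Y_n-p|<\lambda\rho$, then $x_{n+1}$ exists and $|w_n|\le|Y_n-p|/\lambda$.

Replacing $x$ by $\Sigma^{1/2}(x-\theta)$ and $y$ by $\Sigma^{-1/2}(y-p)$ preserves the class of rules and the conditions (1.2)–(1.4) and (1.7). **From here through Section 5, the lemmas and proofs take $p=0$, $\theta=0$ and $\Sigma=I$.** In a counterexample $\theta$ is ours to choose, so we may then place $x_1$ at any point we like.

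The following heuristic explains the results. By (2.4), the rule resembles RM with a gain matrix which depends on where the past stimuli lie relative to the present one. If the stimuli move slowly, then $\bar J_n/n$ is near $I$, and (1.3) makes $|x_n|$ decrease. Suppose instead that they rest near a point $z$ and then move quickly. At $x$, the matrix $\bar J_n/n$ is now near $\nabla^2\phi(x-z)$, and the quantity which (1.3) causes to decrease is

$$W_z(x)=\langle g(x-z),x\rangle-\phi(x-z),\qquad\text{since }\nabla W_z(x)=\nabla^2\phi(x-z)\,x. \tag{2.6}$$

Note that $W_z(z)=0$. Consistency should therefore depend on whether $W_z$ is negative at some point farther from the origin than $z$.

**Lemma 1.** (i) If (1.7) holds, then $g(u)=\gamma(|u|)u$ for a continuous function $\gamma\ge1$. With $r=|x-z|$,

$$W_z(x)=\tfrac12\gamma(r)(|x|^2-|z|^2)+\{\tfrac12r\Phi'(r)-\Phi(r)\}, \tag{2.7}$$

and the term in braces is nonnegative.

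(ii) If $d\ge2$ and (1.7) fails, then there are points $z,z'$ with $|z'|>|z|$ and $W_z(z')<0$.

**Proof of Lemma 1**

If $u=x-z$, then

$$2\langle u,x\rangle=|x|^2-|z|^2+|u|^2. \tag{2.8}$$

The monotonicity in (1.7) is equivalent to $r\Phi'(r)\ge2\Phi(r)$. Since $\Phi(r)/r^2\to1/2$ as $r\to0$, we get $\gamma(r)=\Phi'(r)/r\ge2\Phi(r)/r^2\ge1$. Now (2.7) follows from (2.8).

For (ii), suppose that $W_z(x)\ge0$ whenever $|x|>|z|$, and fix $u\ne0$. By (2.8), we have $\langle g(u),x\rangle\ge\phi(u)$ throughout the half space $\{x:\langle u,x\rangle>|u|^2/2\}$. This forces $g(u)$ to be a multiple of $u$, with $\langle g(u),u\rangle\ge2\phi(u)$. Since spheres are connected, $\phi$ is constant on each sphere about the origin. The last inequality then says that $r\Phi'\ge2\Phi$, so (1.7) holds. ∎

## 3. Consistency of Rules Satisfying (1.7)

**Theorem 1.** Suppose that $\phi$ satisfies (1.7) and that $F$ satisfies (1.2)–(1.4). Then the rule $(\phi,L_0)$ is well defined, and $x_n\to\theta$ almost surely.

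The proof compares $|x_{n+1}|^2$ with a weighted average of the earlier values $|x_i|^2$. As in the "Zeno's paradox" argument of Sellke (1986), the progress away from $\theta$ in successively longer stretches of time turns out to be summable. We first show that steps are short in regions which have often been visited.

**Lemma 2.** Assume (1.7). If $k\ge1$ of the points $x_1,\dots,x_n$ lie within distance $\delta$ of $x_n$, then $|w_n|\le6\delta+2|Y_n|/k$.

**Proof of Lemma 2**

If $R\ge2r>0$, then convexity of $\Phi$ and (1.7) give

$$\gamma(r)\le\Phi(2r)/r^2\le4\Phi(R)/R^2\le2\gamma(R).$$

Hence, whenever $|w|\ge6|u|$,

$$\langle g(u+w)-g(u),w\rangle\ge\gamma(|u+w|)\,(|w|^2-3|u||w|)\ge|w|^2/2. \tag{3.1}$$

Now $-\langle Y_n,w_n\rangle=\langle\nabla L_n(x_{n+1})-\nabla L_n(x_n),w_n\rangle$, and each term of (2.1) makes a nonnegative contribution to the right side. If $|w_n|>6\delta$, then (3.1) applies to $k$ of these terms. Thus $k|w_n|^2/2\le|Y_n||w_n|$. ∎

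**Proof of Theorem 1**

Since $\phi(u)\ge|u|^2/2$, each $L_n$ has a minimizer. At $x=x_{n+1}$ we have $\nabla L_n(x)=0$, so that

$$-\ell_n=\langle\nabla L_n(x),x\rangle-L_n(x)=\langle\nabla L_0(x),x\rangle-L_0(x)+\sum_{i=1}^n\{\langle Y_i,x_i\rangle+W_{x_i}(x)\}.$$

By convexity, $\langle\nabla L_0(x),x\rangle-L_0(x)\ge-L_0(0)$. Summing (2.3), we obtain

$$\sum_{i=1}^nW_{x_i}(x_{n+1})+\sum_{i=1}^n\langle M(x_i),x_i\rangle\le R_n, \tag{3.2}$$

where

$$R_n=L_0(0)-\ell_0+\sum_{i=1}^n|Y_i||w_i|-\sum_{i=1}^n\langle Y_i-M(x_i),x_i\rangle.$$

Let $r_n=\max\{1,|x_1|,\dots,|x_n|\}$, which is $\mathfrak F_{n-1}$-measurable. We claim that, for some $c>0$,

$$R_n=O(r_n^2\,n^{1-c}),\quad\text{a.s.} \tag{3.3}$$

By (1.4), the martingale $\sum_i\langle Y_i-M(x_i),x_i\rangle/(r_i^2i^{3/4})$ is bounded in $L^2$, and so it converges. By Kronecker's lemma, the last sum in $R_n$ is $o(r_n^2n^{3/4})$.

For the other sum, put $Z_i=|Y_i|/r_i$. The moments $EZ_i^q$ are bounded, so $\sum(Z_i+Z_i^q)/i^{1+\eta}<\infty$ almost surely for each $\eta>0$. Hence $\sum_{i\le n}(Z_i+Z_i^q)=O(n^{1+\eta})$. For a given $n$, partition the ball of radius $r_n$ into $O(n^{1/2})$ cells of diameter at most $r_nn^{-1/(2d)}$. Let $k_i$ be the number of $j\le i$ for which $x_j$ is in the same cell as $x_i$. The $k_i$ belonging to any one cell are distinct positive integers, so $\sum_{i\le n}k_i^{-q/(q-2)}=O(n^{1/2})$. By Lemma 2 and Hölder's inequality,

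$$r_n^{-2}\sum_{i=1}^n|Y_i||w_i|\le6n^{-1/(2d)}\sum_{i=1}^nZ_i+2\Big(\sum_{i=1}^nZ_i^q\Big)^{2/q}\Big(\sum_{i=1}^nk_i^{-q/(q-2)}\Big)^{1-2/q}.$$

The right side is $O(n^{1+\eta-1/(2d)}+n^{1/2+(1+2\eta)/q})$. Taking $\eta$ small proves (3.3).

Next we show that $r_n$ is bounded. Suppose that $2^j\le n<2^{j+1}$ and $r_{n+1}>r_n$. By Lemma 1,

$$W_{x_i}(x_{n+1})\ge\tfrac12(r_{n+1}^2-r_i^2)\ge0,\qquad i\le n.$$

The second sum in (3.2) is nonnegative by (1.3). Keeping only the terms $i\le2^j$ of the first sum, we get

$$r_{n+1}^2-r_{2^j}^2\le C2^{-cj}r_{n+1}^2$$

for a finite random $C$. Apply this to the last such $n$ below $2^{j+1}$, if there is one. In either case,

$$(1-C2^{-cj})\,r_{2^{j+1}}^2\le r_{2^j}^2.$$

Since $\sum2^{-cj}<\infty$, the sequence $r_n$ is bounded.

It follows that $R_n=o(n)$, and that the numbers $\gamma(|x_{n+1}-x_i|)$ are bounded. By (2.7) and (3.2),

$$\sum_{i=1}^n\Big\{\tfrac12(|x_{n+1}|^2-|x_i|^2)^++\langle M(x_i),x_i\rangle\Big\}\le C\sum_{i=1}^n(|x_i|^2-|x_{n+1}|^2)^++o(n). \tag{3.4}$$

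Suppose that $s=\limsup|x_n|>0$, and let $n\to\infty$ along a subsequence on which $|x_{n+1}|\to s$. The right side of (3.4) is then $o(n)$. On the left, each term with $|x_i|\le s/2$ eventually exceeds $s^2/4$, and the terms with $|x_i|>s/2$ are bounded away from zero by (1.3). This contradiction shows that $s=0$. ∎

**Remark.** Some of these rules tolerate far more growth than (1.4) allows. Take $\phi(u)=e^{|u|^2/2}-1$, which corresponds to a Poisson sum of normal vectors, and assume only that $E(|Y|^q|x)\le Ce^{C|x|}$. Normalizing $Y_i$ by $e^{Cr_i}$ instead of $r_i$ gives $R_n=O(e^{C'r_n}n^{1-c})$. When $r_{n+1}>r_n$, the left side of (3.2) is at least $(r^2/2-1)e^{r^2/2}$ with $r=|x_{n+1}-x_1|$, by (2.7). Hence $r_n^2=O(\log n)$. Then (3.3) holds with $c/2$ in place of $c$, and again $x_n\to\theta$ almost surely.

## 4. Inconsistency of All Other Rules

**Theorem 2.** Suppose that $d\ge2$ and that $\phi$ does not satisfy (1.7). For every $L_0$ there are a bounded, infinitely differentiable $M$ satisfying (1.2) and (1.3), and a number $\eta>0$, with the following property. If $|Y_n-M(x_n)|\le\eta$ for all $n$, then the rule $(\phi,L_0)$ is well defined and $\inf_n|x_n-\theta|>0$.

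Theorems 1 and 2 together give the criterion stated in Section 1. In the example constructed below, the stimuli go around $\theta$ forever. They move away from $\theta$ along a fast arc, and give back the distance along a slow arc. Let $z,z'$ be as in Lemma 1(ii), and write $B(x)=\nabla^2\phi(x-z)$.

**Lemma 3.** There are a smooth embedded closed plane curve $\Gamma(\tau)$, of period $2\pi$ and not passing through $0$, and a number $\omega\in(0,2\pi)$, such that $\Gamma(0)=z$ and

$$\langle B(\Gamma)\Gamma',\Gamma\rangle<0\ \text{ on }[0,\omega],\qquad\langle\Gamma',\Gamma\rangle<0\ \text{ on }[\omega,2\pi]. \tag{4.1}$$

**Proof of Lemma 3**

Since $W_0\ge0$ by convexity, $z\ne0$. Write $W=W_z$. By (2.6), $W$ has positive derivative along rays from the origin, and $W(0)=-\phi(-z)<0=W(z)$.

Choose a plane through $0$, $z$ and $z'$, and let $e(\tau)$ be its unit vector at angle $\tau$ from $z$. The function $W(|z'|e(\tau))$ is positive at $\tau=0$ and negative at the angle of $z'$. Let $\omega$ be its first positive zero. For small $\sigma\ge0$ and $0\le\tau\le\omega$, the equation

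$$W(re(\tau))=-\sigma\tau$$

has a unique root $r=r(\tau)\in(0,|z'|]$, depending smoothly on $(\tau,\sigma)$. When $\sigma=0$ we have $r(\omega)=|z'|$. So we may fix $\sigma>0$ with $r(\omega)>|z|=r(0)$.

The curve $\Gamma(\tau)=r(\tau)e(\tau)$ satisfies the first inequality in (4.1), whose left side is the derivative of $W(\Gamma)$. Since $B(z)=I$, this gives $r'(0)<0$. We may also arrange that $r'(\omega)<0$, by subtracting from $r$ a uniformly small, smooth, nondecreasing function which vanishes near $0$ and has a large derivative at $\omega$. The first inequality in (4.1) persists because the radial derivative of $W$ is positive. Now extend $r$ to a smooth periodic function with $r'<0$ on $[\omega,2\pi]$. ∎

**Proof of Theorem 2**

*Construction of $M$.* Place $x_1$ at $\Gamma(\pi+\omega/2)$. Choose a smooth periodic basis $n_1(\tau),\dots,n_{d-1}(\tau)$ of the hyperplane orthogonal to $B(\Gamma)\Gamma'$. One is obtained by projecting a periodic basis of $(\Gamma')^\perp$ along $\Gamma'$. The formula

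$$x=\Gamma(\tau)+\sum_j\xi^jn_j(\tau)$$

defines smooth coordinates $(\tau,\xi)$ on a fixed compact neighborhood $\mathcal N$ of the curve, with $0\notin\mathcal N$. On the curve, $\nabla\tau$ is a positive multiple of $B(\Gamma)\Gamma'$. Let $T_\delta$ be the tube $\{|\xi|\le\delta\}$.

If $x_1,\dots,x_n\in\mathcal N$, then the eigenvalues of $\nabla^2L_n/n$ on the unit ball about $x_n$ lie in a fixed interval $[c_0,C_0]$, with $c_0>0$. Let $\mathcal H$ be the set of symmetric matrices with eigenvalues in this interval.

For $K\ge1$, let $v$ be the vector field whose flow is $\dot\tau=1$, $\dot\xi=-K\xi$, and put $\delta=\delta_0/K$. On $T_{2\delta}$ we have $x=\Gamma(\tau)+O(\delta_0)$ and $v=\Gamma'(\tau)+O(\delta_0)$, uniformly in $K$. We can therefore fix small $\delta_0,h_0>0$, independent of $K$, so that on $T_{2\delta}$

$$\langle Bv,x\rangle<0\ \text{ for }\tau\in[0,\omega],\qquad\langle v,x\rangle<0\ \text{ for }\tau\in[\omega-h_0,\,2\pi+h_0], \tag{4.2}$$

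$$\langle\nabla\tau,H^{-1}Bv\rangle\ge c>0\quad\text{for all }H\in\mathcal H. \tag{4.3}$$

We will choose, in this order, $K$ large, $h$ small, $\Lambda$ large, and $\varepsilon$ small, and then set $\eta=\varepsilon h$. The positive constants $c$ and $C$ below depend on none of these parameters.

Let $\chi$ be a smooth periodic function with values in $[0,1]$ which is positive on $(0,\omega)$ and zero on $[\omega,2\pi]$. On $T_{2\delta}$ put

$$M^*(x)=-\{\Lambda\chi(\tau)B(x)+\varepsilon I\}\,v(x).$$

Then $\langle M^*(x),x\rangle>0$ by (4.2), since the term containing $\Lambda$ dominates for $\tau\in[h_0,\omega-h_0]$. Let $\psi$ be a smooth function with values in $[0,1]$, equal to one on $T_\delta$ and supported in the interior of $T_{2\delta}$. Define

$$M(x)=\psi(x)M^*(x)+\{1-\psi(x)\}\,x/(1+|x|^2)^{1/2}. \tag{4.4}$$

This $M$ is bounded and smooth, and it satisfies (1.2) and (1.3). We show by induction that every $x_n$ lies in $T_\delta$. Each estimate for step $n$ is made under the hypothesis that $x_1,\dots,x_n\in T_\delta$.

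*Estimates for one step.* Let $(\tau_n,\xi_n)$ be the coordinates of $x_n$, with $\tau_n$ followed as a real number. Put

$$\alpha_n=\Lambda\chi(\tau_n)/n,\qquad\beta_n=\varepsilon/n,\qquad s_n=\alpha_n+\beta_n.$$

Then $|Y_n|\le Cns_n$. If $s_n\le h$, then (2.5) shows that $x_{n+1}$ exists, that $|w_n|\le Cs_n$, and that $\bar H_n=\bar J_n/n$ belongs to $\mathcal H$.

In fact $s_n\le h$ always holds. Until $\tau_n$ first leaves $[\omega,2\pi]$ we have $s_n=\varepsilon/n$. It cannot leave before $1+\log n\ge c/\varepsilon$, and from then on $s_n\le(\Lambda+1)/n\le h$. We also take $\varepsilon$ so small that

$$\sum_{hu\le i\le u}\beta_i\le h\quad\text{for all real }u\ge1. \tag{4.5}$$

By (2.4),

$$w_n=\bar H_n^{-1}\{\alpha_nB(x_n)+\beta_nI\}\,v(x_n)+O(h\beta_n).$$

Expand $\tau$ and $\xi$ to first order about $x_n$. The remainders are $O(s_n^2)=O(hs_n)$. Using (4.3) and the definition of $v$, we find, for a constant $c_1>0$,

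$$\tau_{n+1}-\tau_n\ge c\alpha_n-C\beta_n,\qquad|\tau_{n+1}-\tau_n|\le Cs_n, \tag{4.6}$$

$$\tau_{n+1}-\tau_n\ge cs_n\quad\text{if }\|\bar H_n-I\|\le c_1, \tag{4.7}$$

$$|\xi_{n+1}|\le(1-Ks_n)|\xi_n|+C\{\alpha_n\|\bar H_n-B(x_n)\|+\beta_n\|\bar H_n-I\|+hs_n\}. \tag{4.8}$$

Suppose that $n\ge1/h$, and that all but at most $2hn$ of $x_1,\dots,x_n$ lie within distance $\rho$ of a point $y\in\mathcal N$. Then the definition of $\bar J_n$ gives

$$\|\bar H_n-\nabla^2\phi(x_n-y)\|\le C(\rho+h). \tag{4.9}$$

*The slow arc.* Suppose that $|\xi_m|\le\delta/2$, and that either $m=1$ or $\tau$ has passed the level $\omega-h$ in the step from $m-1$ to $m$. In the second case $|\tau_m-\omega|\le Ch$. Let $m'$ be the first later time at which $\tau\ge2\pi+h$.

First consider the steps with $m\le n\le m/h$. By (4.5) and (4.6), $\tau$ falls by a total of at most $Ch$ during these steps. Its total movement in steps starting from $[\omega,2\pi]$, where $\alpha_n=0$, is also at most $Ch$. So $\tau$ stays within $Ch$ of $\tau_m$. Summing (4.6) now shows that these steps have $\sum s_n\le Ch$.

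For $m/h<n<m'$, we claim that

$$\sum_{m\le i<n}\alpha_i\le Ch\qquad\text{and}\qquad\|\bar H_n-I\|\le Ch\le c_1. \tag{4.10}$$

Assume that $\|\bar H_i-I\|\le c_1$ for $m/h<i<n$. Then (4.7) applies to those steps, so $\tau$ increases in each of them. Also $\alpha_i=0$ unless $\tau_i$ lies in $[\omega-Ch,\omega]$ or in $[2\pi,2\pi+h]$. Summing (4.7) over the visits to these two short intervals gives the first bound in (4.10). Together with (4.5), it shows that $|x_i-x_n|\le Ch$ for $hn\le i\le n$. The second bound then follows from (4.9) with $y=x_n$. This proves the claim by induction.

Since $\sum\beta_n=\infty$, (4.7) shows that $m'$ is finite. By (4.6) and (4.7),

$$c\le\sum_{m\le n<m'}s_n\le C.$$

By (4.10), the terms in braces in (4.8) add up to at most $Ch$ over $m\le n<m'$. Hence $|\xi_n|\le\delta/2+Ch<\delta$ for $m\le n\le m'$, and

$$|\xi_{m'}|\le\rho,\qquad\text{where }\rho=e^{-cK}\delta+Ch.$$

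Moreover $|\tau_{m'}-2\pi|\le Ch$, so every $x_i$ with $hm'\le i\le m'$ is within $C\rho$ of $\Gamma(2\pi)=z$.

*The fast arc.* Subtract $2\pi$ from $\tau$, and let $m''$ be the first time after $m'$ at which $\tau\ge\omega-h$. Let $\chi_h>0$ be the minimum of $\chi$ on $[h,\omega-h]$. When $\tau_n$ is in this interval, $\beta_n\le h\alpha_n$ because $\Lambda$ is large, and (4.6) gives $\tau_{n+1}-\tau_n\ge c\alpha_n$. Thus $m''$ is finite, and the steps with $m'\le n<m''$ satisfy

$$\sum\alpha_n\le C,\qquad\sum\beta_n\le Ch,\qquad\sum n^{-1}\le C/(\Lambda\chi_h)\le h.$$

For these $n$ we therefore have $n-m'\le hn$. By (4.9) with $y=z$,

$$\|\bar H_n-B(x_n)\|\le C\rho.$$

Now (4.8) yields

$$|\xi_n|\le C(e^{-cK}\delta+h),\qquad m'\le n\le m''.$$

The right side is at most $\delta/2$ when $K$ is large and $h$ is small. So the stimuli stay in $T_\delta$, and $m''$ satisfies the conditions imposed on $m$. Repeating the argument shows that $x_n\in T_\delta$ for all $n$. ∎

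## 5. Inconsistency in Quantal Response Problems

The fast arc of Section 4 may require very large responses. One might hope that ML recursion is safe when the responses can take only the values which the model allows. This is not so for any model with finitely many outcomes.

**Theorem 3.** Let $d\ge2$, and let $\phi$ come from a model (1.6) in which $\nu$ has finite support. Suppose that $L_0$ has a bounded Hessian. For each $\varepsilon>0$ there are distributions $F(\cdot|x)$ on the support of $\nu$, with probabilities positive and infinitely differentiable in $x$, such that (1.2) and (1.3) hold and

$$P\{|x_n-\theta|\ge1/\varepsilon\text{ for all }n\}\ge1-\varepsilon.$$

**Remark.** The theorem covers the multinomial logit model with three or more categories and the model with two or more independent logit components. The condition on $L_0$ holds for a normal prior and for the likelihood of initial data. The RM rule (1.5) is consistent for these same distributions $F$.

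Here $\phi(u)=\log\int e^{-\langle u,y\rangle}\nu(dy)$ is analytic, and each of its derivatives of positive order is bounded. We will keep $\sup|M|$ small, and take $F(\cdot|x)$ to be the member of the family (1.6) which has mean $M(x)$. Its probabilities differ from those of $\nu$ by at most $C|M(x)|$. In this section, $c$ and $C$ depend only on $\nu$ and $L_0$, and not on the position of the origin. Put $H_n=J_n/n$.

**Lemma 4.** There is an $a_0>0$ such that, uniformly over all $M$ with $\sup|M|\le a_0$,

$$P\{\|H_n-I\|\le\tfrac12\text{ for all }n\ge n_0\}\to1\quad\text{as }n_0\to\infty.$$

Furthermore, $x_{n+1}$ always exists, and $|x_{n+1}-x_1|\le Cn$.

**Proof of Lemma 4**

The function $Z(u,y)=\langle y,u\rangle+\phi(u)$ is bounded below by $\log\nu\{y\}$. So $L_n$ has a minimizer. By (2.3),

$$-Cn\le\sum_{i=1}^nZ(x_{n+1}-x_i,Y_i)\le\ell_0-L_0(x_{n+1})\le0. \tag{5.1}$$

Since $L_0$ grows at least linearly, $|x_{n+1}-x_1|\le Cn$.

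We now use the familiar Hellinger bound for a log likelihood ratio. The function $\tilde Z=1-e^{-Z/2}$ is bounded, is Lipschitz in $u$, and is at most $Z/2$. Its mean under $\nu$ is

$$1-\exp\{\phi(u/2)-\phi(u)/2\}\ge c\min(1,|u|^2),$$

because $\phi(u)/2-\phi(u/2)$ increases along rays and is at least $c|u|^2$ for $|u|\le1$. Its mean under $F(\cdot|x)$ differs from this by at most $Ca_0$.

Take a grid of mesh $1/n$ in the ball $|t-x_1|\le Cn$, and apply Azuma's inequality at each of its $O(n^{2d})$ points. Except with probability $O(n^{2d}\exp(-cn^{1/3}))$,

$$\sum_{i=1}^n\tilde Z(t-x_i,Y_i)\ge c\sum_{i=1}^n\min(1,|t-x_i|^2)-Ca_0n-Cn^{2/3}$$

for all $t$ in the ball. Taking $t=x_{n+1}$ and using (5.1), we get

$$n^{-1}\sum_{i=1}^n\min(1,|x_{n+1}-x_i|^2)\le C(a_0+n^{-1/3}).$$

Since $\|\nabla^2\phi(u)-I\|\le C\min(1,|u|)$ and $\nabla^2L_0$ is bounded, $\|H_{n+1}-I\|\le1/2$ when $a_0$ is small and $n$ is large. The exceptional probabilities are summable. ∎

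If the stimuli move with constant velocity $v$ on the time scale $\log n$, then $x_n-x_i=v\log(n/i)$, and $H_n$ approaches

$$A(v)=\int_0^1\nabla^2\phi\{v\log(1/t)\}\,dt=\int_0^\infty e^{-s}\nabla^2\phi(sv)\,ds.$$

By (2.4), the mean response which sustains this motion is $-A(v)v$. The next lemma finds a closed path along which this response obeys (1.3).

**Lemma 5.** For all sufficiently small $a>0$, there are a smooth closed plane curve $\Gamma(\tau)=r(\tau)e(\tau)$, given in polar form with $r>0$, and a smooth tangent vector field $v$ along it, such that $|v|<2a$ and $\langle A(v)v,\Gamma\rangle<0$.

**Proof of Lemma 5**

Let $\phi_j$ be the term of degree $j$ in the Taylor series of $\phi$ at $0$. A nondegenerate distribution with finite support is not spherically symmetric when $d\ge2$. So there is a least $k$ for which $\phi_k$ is not constant on the unit sphere. Choose orthonormal vectors $e_0,e_1$ with $\langle\nabla\phi_k(e_1),e_0\rangle<0$. Taylor's theorem gives

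$$A(v)v=\sum_{j=2}^k(j-1)!\,\nabla\phi_j(v)+O(|v|^k),$$

and the terms with $j<k$ are parallel to $v$. Hence

$$\langle A(ae_1)e_1,e_0\rangle<0\quad\text{for all small }a>0. \tag{5.2}$$

Let $e=e(\tau)=e_0\cos\tau+e_1\sin\tau$, and put

$$Q(\tau,s,\kappa)=\big\langle A\{s(e'+\kappa e)\}(e'+\kappa e),\;e\big\rangle.$$

Then $Q(\tau,0,\kappa)=\kappa$. So for $a$ small and $0\le s\le a$, the function $Q$ is strictly increasing in $\kappa\in[-1,1]$ and has a zero $\kappa(\tau,s)\in(-1/2,1/2)$, smooth in $(\tau,s)$. We have $\kappa(\tau,0)=0$, and $\kappa(0,a)>0$ by (5.2).

Choose a smooth periodic function $s(\tau)\in(0,a]$ which approximates in $L^1$ the function equal to $a$ on a short interval about $0$ and to zero elsewhere. Then $\kappa(\tau,s(\tau))$ has a positive average $\bar\kappa$. Set

$$\kappa_0(\tau)=\kappa(\tau,s(\tau))-\bar\kappa,\qquad r(\tau)=\exp\int_0^\tau\kappa_0,\qquad v=s(\tau)(e'+\kappa_0e).$$

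The function $r$ is periodic, $v$ is parallel to $\Gamma'=r(e'+\kappa_0e)$, and

$$\langle A(v)v,\Gamma\rangle=rs\,Q(\tau,s,\kappa_0)<0.\qquad∎$$

**Proof of Theorem 3**

Fix $a$ small, and take the curve of Lemma 5. Constants which may also depend on the curve will be written $C'$. Near the curve, use the coordinates $(\tau,\xi)$ given by

$$x=\{r(\tau)+\xi^1\}e(\tau)+\xi^\perp,$$

where $\xi^\perp$ is orthogonal to the plane of the curve. Extend $v$ so that its $\tau$-component does not depend on $\xi$ and its $\xi$-component is $-\xi$. On a thin tube $T_{2\delta}=\{|\xi|\le2\delta\}$ avoiding the origin, we still have $|v|<2a$ and $\langle A(v)v,x\rangle<0$. With $\psi$ as in (4.4), put

$$M_1(x)=-\psi A(v)v+(1-\psi)\,ax/(1+|x|^2)^{1/2},\qquad M(x)=M_1(x/R).$$

Then $M$ is smooth, satisfies (1.2) and (1.3), and has $\sup|M|\le Ca\le a_0$. Place $x_1$ at $R\Gamma(0)$. We will choose, in this order, $\eta$ small, $n_0$ large, and $R$ large.

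On the event of Lemma 4, (2.4) and (2.5) give

$$w_n=-n^{-1}H_n^{-1}Y_n+O(n^{-2}),\qquad n\ge n_0.$$

Put $u_n=-H_n^{-1}M(x_n)$, and define $y_{n_0}=x_{n_0}$ and $y_{n+1}=y_n+u_n/n$. The martingale

$$\sum_{n\ge n_0}n^{-1}H_n^{-1}\{Y_n-M(x_n)\}\,1\{\|H_n-I\|\le1/2\}$$

has second moment at most $C/n_0$. By Doob's inequality and Lemma 4, we can choose $n_0$, independently of $R$, so that with probability at least $1-\varepsilon$,

$$\|H_n-I\|\le1/2\quad\text{and}\quad|x_n-y_n|\le\eta\qquad\text{for all }n\ge n_0. \tag{5.3}$$

Assume (5.3). We show by induction that $x_n/R\in T_\delta$ for all $n$. For $n\le n_0$ this follows from $|x_n-x_1|\le Cn_0$.

Suppose that it holds up to some $n\ge n_0$. For $n_0\le j\le n$, write $v_j=v(x_j/R)$ and $D_j=|u_j-v_j|$. Since $u_j=H_j^{-1}A(v_j)v_j$, we have $|u_j|\le1$ and

$$D_n\le4a\,\|H_n-A(v_n)\|. \tag{5.4}$$

For $R$ large,

$$|v_j-v_n|\le C'|x_j-x_n|/R\le\eta\{1+\log(n/j)\}.$$

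Hence, for $n_0\le i\le n$,

$$|x_n-x_i-v_n\log(n/i)|\le\sum_{j=i}^{n-1}D_j/j+C\eta\{1+\log^2(n/i)\}.$$

Now average over $i$. The function $\nabla^2\phi$ is bounded and Lipschitz, and for $n\ge n_0$ the Riemann sum $n^{-1}\sum_i\nabla^2\phi\{v_n\log(n/i)\}$ is within $\eta$ of $A(v_n)$. Therefore

$$\|H_n-A(v_n)\|\le C\Big\{n^{-1}\sum_{j=n_0}^{n-1}D_j+\eta+n_0/n\Big\}. \tag{5.5}$$

The constant in (5.5) does not depend on $a$, so we may assume that $4aC\le1/4$. Then (5.4), (5.5) and induction give

$$D_n\le\eta+(n_0/n)^{1/2}.$$

Let $\xi_n$ be the $\xi$-coordinate of $y_n/R$. The vector $u_n$ differs from $v(y_n/R)$ by at most $D_n+\eta$, so Taylor's theorem yields

$$|\xi_{n+1}|\le\Big(1-\frac1{nR}\Big)|\xi_n|+\frac{C'}{nR}\{\eta+(n_0/n)^{1/2}\}.$$

We have $|\xi_{n_0}|\le C'n_0/R$ and $\sum_{j\ge n_0}n_0^{1/2}j^{-3/2}\le3$. It follows that

$$|\xi_{n+1}|\le C'(\eta+n_0/R)\le\delta/2.$$

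By (5.3), $x_{n+1}/R\in T_\delta$, which completes the induction. Thus $|x_n|\ge R\,\mathrm{dist}(0,T_\delta)$ for all $n$, and $R$ may be taken as large as we please. ∎

## 6. Consistency of Multinomial Logit ML Recursion for Random Utility Responses

In classical quantal response, a subject responds when the stimulus exceeds a random tolerance. The corresponding model with alternatives $0,1,\dots,d$ is as follows. Write $x=(x^1,\dots,x^d)$, and put $x^0=0$. The $n$th subject has a utility vector $\zeta_n=(\zeta_n^0,\dots,\zeta_n^d)$ and chooses the alternative $j$ which maximizes $x_n^j+\zeta_n^j$. The $\zeta_n$ are independent copies of a vector $\zeta$ with unknown distribution. Let $Y_n^j$ be the indicator that $j$ is chosen, and let $Y_n=(Y_n^1,\dots,Y_n^d)$. We seek the stimulus at which the choice probabilities equal given positive numbers $p^0,\dots,p^d$.

The multinomial logit model is the case of (1.6) in which $j$ has probability $\pi^j(x-t)$, where

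$$\pi^j(u)=p^je^{u^j}\Big/\sum_{k=0}^dp^ke^{u^k}.$$

We use the exchangeable normal prior

$$L_0(t)=\tfrac12\kappa\sum_{0\le j<k\le d}(t^j-t^k)^2,\qquad\kappa>0. \tag{6.1}$$

For $d\ge2$, Theorem 3 shows that (1.2) and (1.3) do not suffice for the consistency of this rule.

**Theorem 4.** Suppose that $E|\zeta|^d<\infty$, that each difference $\zeta^j-\zeta^k$ with $j\ne k$ has a bounded density, and that (1.1) has a unique root $\theta$. Then multinomial logit recursion with the prior (6.1) causes $x_n$ to converge almost surely to $\theta$.

The reason is that $M-p$ is now a gradient, so that a single function decreases under every positive definite gain matrix. The difficulty is that the logit model carries almost no information at a distance, and the steps need not become small if the stimuli wander off. Lemma 6 excludes this by using the order properties of $\pi$. It is convenient to use the norm $[x]=\max_jx^j-\min_jx^j$, where $j$ runs from $0$ to $d$.

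**Lemma 6.** Under the assumptions of Theorem 4, there is a constant $r_0$ such that, almost surely, for all large $N$ at least half of $x_1,\dots,x_N$ satisfy $[x_i]\le r_0$.

**Proof of Lemma 6**

By (2.5) and (6.1), every $x_n$ exists, and $[w_n]\le C_1$ for a constant $C_1$. Equation (2.2) for $x_n$ reads

$$\kappa\sum_{k=0}^d(x_n^j-x_n^k)+\sum_{i<n}\{Y_i^j-\pi^j(x_i-x_n)\}=0. \tag{6.2}$$

This holds for $j=0$ too, because the $d+1$ left sides add up to zero.

Call $\max_kx_i^k-x_i^j$ the *depth* of alternative $j$ at trial $i$, and let $\rho_i=\max_k\zeta_i^k-\min_k\zeta_i^k$. The alternative chosen at trial $i$ has depth at most $\rho_i$. We claim that, whenever $[x_n]$ exceeds a certain constant,

$$\#\{i\le n:[x_i-x_n]\le1\}\le C\,\#\{i\le n:\rho_i\ge[x_n]/(2d)\}. \tag{6.3}$$

Put $K=[x_n]/(2d)$. The alternatives can be split into nonempty sets $\mathcal A$ and $\mathcal B$ so that $x_n^k-x_n^l\ge2K$ for all $k\in\mathcal A$ and $l\in\mathcal B$. Let $m$ be the least index such that all members of $\mathcal B$ have depth greater than $K$ at trials $m,\dots,n$. Since $x_1=0$, we have $m\ge2$, and some $l\in\mathcal B$ has depth at most $K+C_1$ at trial $m$. With $\Delta=x_n-x_m$, it follows that

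$$\Delta^k-\Delta^l\ge K-C_1>0\quad\text{for all }k\in\mathcal A.$$

So an alternative $j$ which minimizes $\Delta^j$ belongs to $\mathcal B$, and $\Delta^k-\Delta^j\ge K-C_1$ for $k\in\mathcal A$. Subtracting (6.2) at time $m$ from (6.2) at time $n$ gives

$$\sum_{m\le i<n}Y_i^j=\sum_{m\le i<n}\pi^j(x_i-x_n)+\sum_{i<m}\{\pi^j(x_i-x_n)-\pi^j(x_i-x_m)\}+\kappa\sum_{k=0}^d(\Delta^k-\Delta^j). \tag{6.4}$$

By the choice of $j$, every term on the right is nonnegative. The last sum contributes at least one when $K$ is large. If $[x_i-x_n]\le1$, then

$$\pi^j(x_i-x_n)\ge p^j/e\qquad\text{and}\qquad\pi^j(x_i-x_m)\le Ce^{-K}.$$

Thus, for large $K$, the right side of (6.4) is at least a positive constant times the left side of (6.3). The left side of (6.4) counts only trials with $\rho_i\ge K$, since $j\in\mathcal B$. This proves (6.3).

Partition $\mathbb R^d$ into cubes of side $1/2$, and let $r(Q)$ be the infimum of $[x]$ over the cube $Q$. Let $r$ be large. For each cube with $r(Q)\ge r$ which has been visited by time $N$, apply (6.3) at the last such visit. Summing over the cubes,

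$$\#\{i\le N:[x_i]>r+1\}\le C\sum_{i\le N}\#\{Q:r\le r(Q)\le2d\rho_i\}\le C\sum_{i\le N}\rho_i^d\,1\{2d\rho_i\ge r\}.$$

The constant does not depend on $r$. Choose $r$ so that $CE(\rho_1^d;\,2d\rho_1\ge r)<1/2$, and apply the strong law of large numbers. ∎

**Proof of Theorem 4**

Let

$$U(x)=E\max_j(x^j+\zeta^j)-\langle p,x\rangle.$$

As is well known (McFadden (1981)), $U$ is convex, and differentiation under the expectation gives $\nabla U=M-p$. The density assumption makes $M$ Lipschitz. Also $U(x)\ge[x]\min_jp^j-C$. So $U$ has compact level sets, and $\theta$ is its only stationary point. Subtract a constant so that $U(\theta)=0$.

The Hessian $\nabla^2\phi(u)$ is the covariance matrix of $Y$ under $\pi(-u)$. Changing $u$ by $w$ multiplies each probability, and hence the variance of each linear function of $Y$, by a factor between $e^{-[w]}$ and $e^{[w]}$. Therefore

$$e^{-[w_n]}J_n\le\bar J_n\le e^{[w_n]}J_n.$$

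Let $\lambda_n$ be the least eigenvalue of $J_n$. Since $[w_n]\le C_1$, (2.4) gives

$$|w_n|\le C/\lambda_n,\qquad w_n=-J_n^{-1}(Y_n-p)+O(\lambda_n^{-2}). \tag{6.5}$$

Let $u_0$ be the maximum of $U$ on $\{[x]\le r_0\}$. Choose a smooth nondecreasing function $G$ with $G(u)=u$ for $u\le u_0+1$ and $G$ constant for $u\ge u_0+2$. Then $V=G\circ U$ has a Lipschitz gradient. Since the steps are bounded, there is an $r_1$ such that $V(x_{n+1})=V(x_n)$ and $\nabla V(x_n)=0$ whenever $[x_n]>r_1$. By (6.5) and the bound $J_n\le CnI$,

$$E\{V(x_{n+1})|\mathfrak F_{n-1}\}\le V(x_n)-\frac cn\,G'(U(x_n))\,|\nabla U(x_n)|^2+C\lambda_n^{-2}\,1\{[x_n]\le r_1\}.$$

Lemma 6 implies that $\lambda_n\ge cn$ for all large $n$ with $[x_n]\le r_1$. So the last term is almost surely summable. By the Robbins-Siegmund theorem, $V(x_n)$ converges and the middle term is summable.

By Lemma 6 again, the limit of $V(x_n)$ is at most $u_0$. Hence $U(x_n)$ converges, the sequence $x_n$ is bounded, and $\sum n^{-1}|\nabla U(x_n)|^2<\infty$. Some subsequence of $x_n$ therefore converges to $\theta$. It follows that $U(x_n)\to0$, and so $x_n\to\theta$. ∎

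## Appendix

Besides the strong law, the martingale convergence theorem, Doob's inequality and Kronecker's lemma, we have used the following two results.

**Theorem** (Azuma (1967)). If $X_1,\dots,X_n$ are martingale differences with $|X_i|\le B$, then

$$P\{X_1+\dots+X_n\le-s\}\le\exp\{-s^2/(2nB^2)\},\qquad s>0.$$

**Theorem** (Robbins and Siegmund (1971)). Let $V_n$, $a_n$ and $b_n$ be nonnegative random variables adapted to a filtration $\{\mathcal G_n\}$, with

$$E(V_{n+1}|\mathcal G_n)\le V_n-a_n+b_n.$$

Almost surely on the event $\{\sum b_n<\infty\}$, the sequence $V_n$ has a finite limit and $\sum a_n<\infty$.
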